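\documentclass[12pt, a4paper]{amsart}

\usepackage{amsmath, amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\DM}{\ensuremath{\mathtt{DM}}}
\newcommand{\CritG}{\ensuremath{\mathrm{C}_{\mathit{g}}}}
\newcommand{\CritB}{\ensuremath{\mathrm{C}_{\mathit{b}}}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Stable Secretaries with Arbitrary Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the stable secretaries problem, applicants arrive in a uniformly random
order, and each one is irrevocably assigned to a position or rejected.
A participant is \emph{satisfied} if it is matched and belongs to no blocking
pair.
Babichenko et al.\ showed that a constant approximation is possible for either
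side when all positions share one ranking of the applicants and all applicants
share one ranking of the positions.
We remove this assumption.
For arbitrary strict preferences, with possibly incomplete lists and sides of
any sizes, we give an online algorithm that satisfies $\Omega(n)$ applicants
in expectation and another that satisfies $\Omega(n)$ positions, where $n$ is
the size of a stable matching.
In many-to-one markets with $m$ employers, both guarantees rise to
$(1-\epsilon)n-\poly(1/\epsilon)\,m$.
The algorithms use ordinal information only.
Their analysis relies on the exponential upper bound on the number of stable
matchings, which limits how much admission cutoffs can overfit a sample.
\end{abstract}

\maketitle

\section{Introduction}
In the \emph{secretary problem}, an employer sees applicants in a random order
and tries to hire the best one, deciding on each applicant on the spot
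\cite{F89}.
Babichenko, Emek, Feldman, Patt-Shamir, Peretz, and Smorodinsky
\cite{BEFPPS19} observed that this is a question about \emph{stability}: the
employer succeeds exactly when it ends up matched and in no blocking pair.
This view extends to many positions and needs no numerical values.
One asks for an online assignment under which many positions, or many
applicants, are matched and in no blocking pair.
They proved that a constant approximation is possible for either side.

In their model, all positions agree on the ranking of the applicants and all
applicants agree on the ranking of the positions.
The stable matching then pairs the two sides in sorted order, and their
algorithm works by estimating each applicant's place in that order.
The theory of Gale and Shapley \cite{GS62}, however, is mostly about markets
whose participants disagree.
Employers look for different skills, and applicants want different jobs.
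Such a market may have exponentially many stable matchings, and a single
arrival may change everybody's stable partner.

This raises the question of whether online stability is a feature of sorted
markets or of matching markets in general.
We show that it is general: a constant approximation is possible for either
side under every profile of strict preferences.
Moreover, the approximation ratio tends to $1$ as the average number of hires
per employer grows, however many employers there are.

\subsection{The Model.}
Following \cite{BEFPPS19}, we call the positions \emph{girls} and the
applicants \emph{boys}.
A \emph{market} consists of finite sets $G$ and $B$, a set of
\emph{acceptable} girl--boy pairs, and, for each individual $x$, a strict order
$\succ_x$ on the partners acceptable to $x$, called the \emph{list} of $x$.
The symbol $\bot$ stands for being unmatched and ranks below the whole list.
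Writing $y \succ_x z$ implies that $y$ is on the list of $x$.
Matchings use acceptable pairs only, and $M(x)$ is the partner of $x$ under
$M$, or $\bot$.

The market is fixed first, and then the boys arrive in a uniformly random
order.
The decision maker \DM{} initially knows only $G$ and $|B|$.
When a boy arrives, \DM{} learns his list and how each girl on it ranks him
among the earlier boys.
Then \DM{} irrevocably matches him to a free girl or leaves him unmatched.

A pair $(g,b)$ \emph{blocks} the final matching $M$ if $b \succ_g M(g)$ and
$g \succ_b M(b)$; either member may be unmatched.
An individual is \emph{satisfied} if it is matched and belongs to no blocking
pair.
We study two criteria: \\
\underline{\CritG{}:} the number of satisfied girls; and \\
\underline{\CritB{}:} the number of satisfied boys. \\
All stable matchings have the same size, denoted by $n$.
An algorithm has approximation ratio $\rho$ if the expected value of the
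criterion is at least $\rho n$ in every market.
No matching has more than $2n$ pairs, and $n=\min\{|G|,|B|\}$ when the lists
are complete.
The model of \cite{BEFPPS19} is the case of complete lists that are identical
within each side.

\subsection{Our Contribution.}
Our main result is that both \CritB{} and \CritG{} can be approximated within
a universal constant ratio under arbitrary strict preferences
(Theorems \ref{theorem:boys} and \ref{theorem:girls}).
Each criterion has its own algorithm, and a coin toss between the two serves
both in expectation.
If girls have quotas, then we can satisfy
$(1-\epsilon)n-\poly(1/\epsilon)|G|$ boys, or as many seats, in expectation
(Theorem~\ref{theorem:quotas}).
Table~\ref{table:results} summarizes these bounds.

\begin{table}
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
market & ratio for \CritG{} and for \CritB{} & reference \\ \hline
one ranking per side & $\Omega(1)$ & \cite{BEFPPS19} \\ \hline
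arbitrary strict lists & $\Omega(1)$ &
Theorems \ref{theorem:boys}, \ref{theorem:girls} \\ \hline
arbitrary strict lists, quotas & $1-\epsilon-\poly(1/\epsilon)\,|G|/n$ &
Theorem \ref{theorem:quotas} \\ \hline
\end{tabular}
\end{center}
\caption{\label{table:results}%
Approximation ratios under a uniformly random arrival order.
With quotas, \CritG{} counts satisfied seats.}
\end{table}

All our algorithms compute a stable matching of a sample of the boys and post
each girl's sample partner as her \emph{cutoff}.
A later boy applies to his favorite girl among those whose cutoffs he passes.
Three obstacles stand in the way of this plan.

First, the cutoffs might overfit.
There is one cutoff for each matched sample boy, and conceivably the later boys
all apply to a few girls.
We show that the cutoffs of the girls who receive applications determine the
entire set of matched sample boys.
If these girls were few, then a large random set would have a short
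description.
A direct count of the descriptions loses a logarithmic factor, which we avoid
by using the exponential bound on the number of stable matchings
\cite{KOW18, PP21}.
This step already yields an online matching of expected size at least $n/50$ in
which no two matched individuals form a blocking pair
(Theorem~\ref{theorem:cutoff}).

Second, one vacant girl may block every boy.
We show that any $k$ girls can be served online so that, in expectation, they
prefer only $O(k)$ boys in total to what they get
(Lemma~\ref{lemma:filling}).

Third, one rejected boy may block every girl, and he may arrive before
anything has been learned.
We detect such boys by polling random sets of girls
(Lemma~\ref{lemma:flagging}) and give them good partners, while protecting a
random set of target girls.

The negative results of \cite{BEFPPS19} apply to our more general model.
Under an adversarial arrival order, the ratio for \CritG{} and \CritB{} is
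$O(1/\sqrt n)$.
The same bound holds under a random order if one counts matched pairs with both
members satisfied.
We have not optimized our constants, and they are far smaller than the $1/5$
that \cite{BEFPPS19} attains in large balanced markets with one ranking per
side.
We do not treat the weighted criteria of that paper.

\subsection{Related Work.}
The closest work is \cite{BEFPPS19}, from which we take the criteria and the
division of the boys into red, white, and yellow phases.
We know of no earlier constant approximation for these criteria without common
rankings.
Khuller, Mitchell, and Vazirani \cite{KMV94} study online stable marriage with
a different objective, the number of blocking pairs.

Secretary algorithms for maximum weight matching were given in
\cite{DP08, KP09, KRTV13}, and an ordinal one in \cite{HK17}.
When all preferences come from common edge weights, our cutoff algorithm is the
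sample-and-price algorithm of Korula and P\'al \cite{KP09}.
From \cite{DP08, KP09} we also borrow the device of deciding whether a boy is
sampled only when he is first examined.
Those analyses process the edges in order of weight, and no such order exists
under general preferences.

The description of stable matchings by cutoffs is standard.
Azevedo and Leshno \cite{AL16} prove convergence of cutoffs in large markets
with a fixed number of colleges.
Schwartz and Song \cite{SS21} prove a law of large numbers for stable matchings
when the colleges' preferences are strongly correlated.
Theorem~\ref{theorem:quotas} needs neither assumption.
It is a counterpart, for stability, of the near-optimal guarantees known for
value maximization with large capacities \cite{K05, DH09}.

Karlin, Oveis Gharan, and Weber \cite{KOW18} proved the first exponential upper
bound on the number of stable matchings, and Palmer and P\'alv\"olgyi
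\cite{PP21} gave the version that we use.
Our way of using it is a sample compression argument in the sense of
Littlestone and Warmuth \cite{LW86}.
Lemma~\ref{lemma:filling} is a many-position analogue of the theorem that one
secretary can be hired with bounded expected rank \cite{CMRS64}.
The polling argument in Lemma~\ref{lemma:flagging} is in the spirit of the
sampling lemma of Karger, Klein, and Tarjan \cite{KKT95}.

\section{General Tools}
For $G'\subseteq G$ and $B'\subseteq B$, let $\nu(G',B')$ be the size of the
stable matchings of the market restricted to $G'$ and $B'$.
For a set $X$, let $X[p]$ be a random subset that contains each element
independently with probability $p$.
We use the following classical facts \cite{GS62, GS85}; see also
\cite[Chapter~2]{RS90}.

\begin{fact} \label{fact:classic}
\textup{(a)} Girl-proposing deferred acceptance ends in the same stable
matching, the \emph{girl-optimal} one, for every order of proposals.
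\textup{(b)} All stable matchings match the same set of individuals.
\textup{(c)} If some boys are deleted, then every remaining boy who was matched
in the stable matchings is still matched, and every girl who was unmatched is
still unmatched.
The same holds with the sides exchanged.
\end{fact}

By (c), deleting one individual decreases $\nu$ by $0$ or $1$, and
\begin{equation} \label{equation:thinning}
\E\,\nu(G',B'[p]) \geq p\,\nu(G',B'), \qquad
\E\,\nu(G'[p],B') \geq p\,\nu(G',B').
\end{equation}
A stable matching is maximal, so its individuals cover all acceptable pairs.
Hence any matching $M$ between $G'[p]$ and $B'[p']$, even one chosen after
seeing these sets, satisfies
\begin{equation} \label{equation:cover}
\E|M| \leq (p+p')\,\nu(G',B').
\end{equation}
Recall also that a maximal matching is at least half as large as any matching.

We assume throughout that the boys arrive at independent uniform times in
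$(0,1]$.
To simulate this, \DM{} draws $|B|$ such times and gives the $i$th smallest to
the $i$th boy.

\begin{observation} \label{observation:inspection}
Suppose that each element of a finite set independently falls in $X$ with
probability $x>0$, in $Y$ with probability $y$, and otherwise in neither.
A procedure inspects elements one at a time, deciding how to continue from the
outcomes seen so far.
Then the expected number of inspected elements of $Y$ is $y/x$ times the
expected number of inspected elements of $X$.
\end{observation}
\begin{proof}
Whether an element is inspected is independent of its own outcome.
\end{proof}

\begin{observation} \label{observation:reach}
Let $\mu$ be the girl-optimal stable matching of $G$ and $R=B[p]$, and let
$F=\{b\in B \mid b\succeq_g\mu(g) \text{ for some } g\in G\}$.
Then $F\cap R$ is the set of boys matched by $\mu$, and $\E|F|=\E|\mu|/p$.
\end{observation}
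\begin{proof}
Run deferred acceptance with the girls' full lists, letting the boys outside
$R$ reject every proposal.
Inspect a boy when he first gets a proposal.
The run ends in $\mu$, the inspected boys form $F$, and a boy of $R$ is matched
if and only if he got a proposal.
Now apply Observation~\ref{observation:inspection}.
\end{proof}

\subsection{Scans.}
Fix an order on $G$.
The \emph{scan} with \emph{active} girls $A\subseteq G$ and \emph{sample}
$S\subseteq B$ is the following thought experiment, in which all girls take
turns.
At her turn, girl $g$ reads her list from the top, skipping the boys already
\emph{claimed}, until she meets a boy of $S$.
He is her \emph{marker} $s_g$; if she meets none, then $s_g=\bot$.
Let $Q_g$ be the set of unclaimed boys that she reads before her marker.
If $g$ is active, then she claims her marker and all of $Q_g$.
Otherwise she claims nobody.
The following properties are immediate.
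\begin{enumerate}
\item[(S1)]
The markers depend only on $A$ and $S$.
A boy $b\notin S$ is claimed by the first active girl $g$ with
$b\succ_g s_g$, if there is one.
So once $S$ has arrived, \DM{} can tell who claims each arriving boy.
\item[(S2)]
If $b\succ_g s_g$, and $g\in A$ or $b\in S$, then $b$ is claimed.
\item[(S3)]
The active girls and their markers form a maximal matching between $A$ and $S$,
whose boys are the claimed boys of $S$.
\end{enumerate}
For fixed $A$, one can find the claimed boys by inspecting only them, so
Observation~\ref{observation:inspection} applies to the claimed boys.

\subsection{Counting Cutoffs.}

\begin{theorem}[Palmer and P\'alv\"olgyi \cite{PP21}] \label{theorem:PP}
A market with $i$ girls, $i$ boys, and complete strict lists has at most
$3.55^i+O(1)$ stable matchings.
\end{theorem}

We need the following form of this bound, derived in
Appendix~\ref{appendix:missing-proofs}.

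\begin{observation} \label{observation:four}
A market with $i$ girls, $i$ boys, and possibly incomplete strict lists has at
most $4^i$ perfect stable matchings.
\end{observation}

Call a matching \emph{internally stable} if no blocking pair consists of two
matched individuals.
For $H\subseteq G$, let $\Sigma(H)$ be the set of internally stable matchings
that match no girl outside $H$.
For $\sigma\in\Sigma(H)$, let
\[
N(H,\sigma)=\{b\in B\mid b\succeq_g\sigma(g)\text{ for some }g\in H\}.
\]
An unmatched girl of $H$ contributes her whole list to this set.
The point of the next lemma is that its bound does not depend on $|B|$.

\begin{lemma} \label{lemma:counting}
For every $H\subseteq G$ and $0<\theta<1$,
\[
\sum_{\sigma\in\Sigma(H)}(1-\theta)^{2|N(H,\sigma)|}
\,\leq\, (4/\theta^2)^{|H|}.
\]
\end{lemma}
\begin{proof}
Let $H=\{g_1,\dots,g_h\}$.
The set $N=N(H,\sigma)$ is a union of prefixes of the lists of
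$g_1,\dots,g_h$.
Let $f_j$ be the number of boys in the $j$th prefix and in no earlier one.
These are the $f_j$ favorites of $g_j$ outside the earlier prefixes.
So the vector $(f_1,\dots,f_h)$ determines $N$, whose size is $f=\sum_j f_j$.

Given this vector, $\sigma$ is a perfect stable matching between a subset of
$H$ and a subset of $N$.
By Observation~\ref{observation:four}, the number of possibilities is at most
\[
\sum_{i}\binom hi\binom fi4^i
\,\leq\, 4^h\binom{h+f}{h}
\,\leq\, (4/\theta)^h(1-\theta)^{-f},
\]
where the last step uses $\binom{h+f}{h}\theta^h(1-\theta)^f\leq1$.
The sum in the lemma is therefore at most
$(4/\theta)^h\sum_{f_1,\dots,f_h\geq0}(1-\theta)^{f_1+\dots+f_h}
=(4/\theta^2)^h$.
\end{proof}

\section{The Cutoff Algorithm}
\label{section:cutoff}
Split the arrival interval into two equal parts.
Call the boys of the first part \emph{red} and those of the second
\emph{white}, and denote the two sets by $R$ and $W$.
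The \emph{cutoff algorithm} leaves the red boys unmatched and computes the
girl-optimal stable matching $\mu$ of $G$ and $R$.
A white boy $b$ \emph{qualifies} for $g$ if $b\succ_g\mu(g)$.
He \emph{applies} to his favorite girl among those for whom he qualifies, if
there is one.
He is matched to her if she is free and is left unmatched otherwise.

\begin{theorem} \label{theorem:cutoff}
In every market, the output of the cutoff algorithm is internally stable.
Under a uniformly random arrival order, its expected size is at least $n/50$,
and the expected number of girls matched to their favorite applicant is at
least $n/2500$.
\end{theorem}

Let $H$ be the set of girls who receive an application, so that the output has
size $|H|$.
Let $\sigma$ be the restriction of $\mu$ to $H$.
Then $\sigma\in\Sigma(H)$, and we call $(H,\sigma)$ the \emph{certificate} of
the run.
Let $G^*$ be the set of $n$ girls matched in the stable matchings of the whole
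market.
Theorem~\ref{theorem:cutoff} follows from Lemma~\ref{lemma:counting} and the
next lemma.

\begin{lemma} \label{lemma:certificate}
We always have $H\subseteq G^*$.
Moreover, in a fixed market, the certificate determines the set of boys matched
by $\mu$.
\end{lemma}
\begin{proof}
Suppose that $b$ applies to $g$.
If $\mu$ matches $g$, then $g\in G^*$ by Fact~\ref{fact:classic}(c).
Otherwise, adding $(g,b)$ to $\mu$ gives a stable matching of $G$ and
$R\cup\{b\}$.
Indeed, no girl is worse off, so no red boy blocks, and $b$ qualifies for no
girl that he prefers to $g$.
Again $g\in G^*$ by Fact~\ref{fact:classic}(c).

For the second claim, form an auxiliary market with the girls $G\setminus H$
and \emph{all} the boys $B$.
Delete from it every pair $(g,b)$ for which some $g'\in H$ satisfies
$b\succeq_{g'}\sigma(g')$ and $g'\succ_b g$.
This market depends on the run only through the certificate.
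We show that the restriction $\mu'$ of $\mu$ to $G\setminus H$ is a stable
matching in it.

No pair $(g,b)$ of $\mu'$ is deleted, as otherwise $(g',b)$ would block $\mu$.
Now let $(g,b)$ be an undeleted pair with $g\notin H$ and $b\succ_g\mu(g)$.
If $b$ were white, then he would qualify for $g$ and so apply to some
$g'\in H$ with $g'\succ_b g$, and the pair would have been deleted.
So $b$ is red, and the stability of $\mu$ gives $\mu(b)\succ_b g$.
Since the pair is undeleted, $\mu(b)\notin H$.
Thus $\mu'(b)=\mu(b)\succ_b g$, and $(g,b)$ does not block $\mu'$.

By Fact~\ref{fact:classic}(b), the auxiliary market determines the boys matched
by $\mu'$.
The other boys matched by $\mu$ are those matched by $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:cutoff}]
Let $M$ be the output.
If $g$ and $b$ are matched and $b\succ_g M(g)$, then $b$ qualifies for $g$, so
$M(b)\succ_b g$.
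Hence $M$ is internally stable.

Let $k=|\mu|$ and $f=|N(H,\sigma)|$.
By Lemma~\ref{lemma:certificate}, each possible certificate determines $k$ and
names $k$ boys who must all be red.
It therefore occurs with probability at most $2^{-k}$.
Put $\theta=1/50$ and $x=\theta^3/4$.
Summing over the certificates and using Lemma~\ref{lemma:counting}, we get
\[
\E\left[2^k\,x^{|H|}\,(1-\theta)^{2f}\right]
\,\leq\, \sum_{H\subseteq G^*}(4x/\theta^2)^{|H|}
\,=\, (1+\theta)^n.
\]
By Jensen's inequality,
\[
\E k\cdot\ln2-\E|H|\cdot\ln(1/x)+2\,\E f\cdot\ln(1-\theta)\,\leq\,\theta n.
\]
Observation~\ref{observation:reach} gives $\E f\leq2\,\E k$, and
\eqref{equation:thinning} gives $\E k\geq n/2$.
Since $\ln2+4\ln(1-\theta)>0.6$ and $\ln(1/x)<14$, we conclude that
\[
14\,\E|H|\,\geq\,0.3n-0.02n,
\]
that is, $\E|H|\geq n/50$.

Given the colors, the white boys arrive in a uniformly random order.
So a girl with $d_g\geq1$ applicants gets her favorite one with probability
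$1/d_g\geq2\theta-\theta^2d_g$.
By Observation~\ref{observation:reach}, $\E\sum_g d_g=\E k\leq n$.
The expected number of such girls is thus at least
$2\theta\,\E|H|-\theta^2n\geq\theta^2n$.
\end{proof}

\section{The One-to-One Case}
The cutoff algorithm gives no protection against blocking pairs that contain an
unmatched individual.
We now deal with those.

\subsection{Satisfying the Boys.}

\begin{theorem} \label{theorem:boys}
Under arbitrary strict preferences and a uniformly random arrival order,
criterion \CritB{} can be approximated within a universal positive constant
ratio.
\end{theorem}

We obtain Theorem~\ref{theorem:boys} from Theorem~\ref{theorem:cutoff} and the
following lemma, which uses late boys to fill vacancies.

\begin{lemma} \label{lemma:filling}
Let $U$ be a set of girls, and let $J$ and $J'$ be consecutive time intervals
of lengths $\ell$ and $\ell'$.
Suppose that the boys arrive at independent uniform times in $J\cup J'$.
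Then \DM{} can build online a matching $M'$ between $U$ and the boys of $J'$
such that the expected number of boys $b$ of $J$ with $b\succ_g M'(g)$ for some
$g\in U$ is at most $16(\ell/\ell')|U|$.
\end{lemma}
\begin{proof}
Split $J'$ into consecutive rounds $j=1,2,\dots$ of lengths $2^{-j}\ell'$.
Let $S_j$ be the boys of the first quarter of round $j$, and let $I_j$ be the
other boys of that round.
Put $U_1=U$.
Round $j$ uses the scan with active girls $U_j$ and sample $S_j$.
Each girl of $U_j$ is matched to the earliest boy of $I_j$ that she claims, if
there is one.
This is an online rule by (S1).
The set $U_{j+1}$ consists of the girls of $U_j$ who have a marker but claim no
boy of $I_j$.
The other girls of $U_j$ \emph{retire}, matched or not.
Every girl eventually retires, because some $S_j$ is empty.

Condition on $S_i$ and $I_i$ for all $i<j$.
This determines $U_j$, and these boys can be ignored in scan $j$.
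The other boys are independent, and each arrives in $J$, belongs to $S_j$, or
belongs to $I_j$ with probabilities in the proportions
\[
\ell \;:\; \tfrac14\,2^{-j}\ell' \;:\; \tfrac34\,2^{-j}\ell'.
\]
A girl enters $U_{j+1}$ only if the first unclaimed boy of $S_j\cup I_j$ that
she reads is in $S_j$, which has probability at most $1/4$.
Hence $\E|U_j|\leq4^{1-j}|U|$.
At most $|U_j|$ boys of $S_j$ are claimed.
So by Observation~\ref{observation:inspection}, the conditional expected number
of boys of $J$ claimed in scan $j$ is at most $4\cdot2^j(\ell/\ell')|U_j|$.

If $g$ retires in round $j$, then $M'(g)\succeq_g s_g$.
By (S2), all boys that she prefers to $M'(g)$ are claimed in scan $j$.
The expectation in the lemma is therefore at most
\[
\sum_{j\geq1}4\cdot2^j\,(\ell/\ell')\,4^{1-j}|U|=16(\ell/\ell')|U|. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:boys}]
Let $p=1/2000$.
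Run the cutoff algorithm during $(0,2p]$, so that the red boys arrive in
$(0,p]$ and the white boys in $(p,2p]$.
Call the later boys \emph{yellow}.
Let $U$ be the set of girls matched by the sample matching $\mu$.
Simulate Lemma~\ref{lemma:filling} with this $U$, $J=(p,2p]$, and $J'=(2p,1]$.
Whenever it matches a yellow boy to a girl who is actually free, carry out that
match.

Suppose that a matched white boy $b$ forms a blocking pair with $g$.
He prefers $g$ to the girl to whom he applied, so he does not qualify for $g$.
Hence $\mu(g)\succ_g b$ and $g\in U$.
Any white partner of $g$ would be better for her than $\mu(g)$, so she has
none.
Her final partner is thus $M'(g)$, and $b$ is among the boys counted in
Lemma~\ref{lemma:filling}.

Let $v=\E\,\nu(G,R\cup W)$.
Theorem~\ref{theorem:cutoff}, applied conditionally on $R\cup W$, shows that at
least $v/50$ white boys are matched in expectation.
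Conditionally on $R$, the set $U$ is fixed and the other boys arrive at
independent uniform times in $(p,1]$.
As $\E|U|\leq v$, Lemma~\ref{lemma:filling} shows that at most
$16pv/(1-2p)\leq v/100$ matched white boys are unsatisfied in expectation.
By \eqref{equation:thinning}, $v\geq2pn$.
So the expected number of satisfied boys is at least $v/100\geq10^{-5}n$.
\end{proof}

\subsection{Satisfying the Girls.}

\begin{theorem} \label{theorem:girls}
Under arbitrary strict preferences and a uniformly random arrival order,
criterion \CritG{} can be approximated within a universal positive constant
ratio.
\end{theorem}

Here we cannot simply reject a sample, since a sample boy may head the list of
every girl.
The next lemma flags a few sample boys as they arrive, so that rejecting the
others harms few girls.
The flagging rule does not need to know the prefixes in part (b).

\begin{lemma} \label{lemma:flagging}
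Let $0<\beta\leq1$, and suppose that the boys of a set $S$ arrive at
independent uniform times in an interval.
There is a randomized online rule that flags some of them upon arrival and has
the following properties.
\begin{enumerate}
\item[(a)]
The expected number of flagged boys is at most $4\,\E\,\nu(G[\beta],S)$.
\item[(b)]
For each girl $g$, let $P_g$ be a fixed prefix of her list restricted to $S$,
and let $X=\bigcup_gP_g$.
The expected number of girls $g$ with an unflagged boy in $P_g$ is at most
$5|X|/\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Rescale the interval to $(0,1]$.
For $j\geq1$, let $S_j$ be the boys arriving in $(0,2^{-j}]$, and let $I_j$ be
those arriving in $(2^{-j},2^{1-j}]$.
Draw $A_j=G[\beta2^{-j/2}]$ independently of everything else.
Scan $j$ has active girls $A_j$ and sample $S_j$.
A boy of $I_j$ is flagged if he is claimed in scan $j$.

(a) By Observation~\ref{observation:inspection}, scan $j$ claims equally many
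boys of $I_j$ and of $S_j$ in expectation.
By (S3), the latter number is the size of a matching between $A_j$ and $S_j$.
View $A_j$ as obtained from $G[\beta]$ by keeping each girl with probability
$2^{-j/2}$.
Then \eqref{equation:cover} bounds the expected size of this matching by
$(2^{-j/2}+2^{-j})\,\E\,\nu(G[\beta],S)$.
The coefficients sum to $2+\sqrt2<4$.

(b) Call $g$ \emph{exposed} in scan $j$ if, when her turn comes, $P_g$ contains
an unclaimed boy of $I_j$.
A girl with an unflagged boy in $P_g$ is exposed in some scan.
If $g$ is exposed and active, then she claims the first unclaimed boy of
$S_j\cup I_j$ on her list, and he lies in $P_g$.
So at most $|X\cap(S_j\cup I_j)|$ girls are both exposed and active.
Whether $g$ is exposed is independent of whether $g\in A_j$.
Therefore the expected number of girls exposed in scan $j$ is at most
\[
\frac{\E|X\cap(S_j\cup I_j)|}{\beta2^{-j/2}}
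=2\cdot2^{-j/2}\,\frac{|X|}{\beta}.
\]
The coefficients sum to $2+2\sqrt2<5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:girls}]
Let $\delta=10^{-6}$ and $\tau=\delta^3$.
Draw independent sets $A=G[\delta^2]$ of active girls and $T=G[\tau]$ of
\emph{targets}.
We will only try to satisfy targets.

\smallskip\noindent\emph{The algorithm.}
Call the boys of $(0,1/2]$ \emph{early} and the others \emph{late}, and let $S$
be the set of early boys.
Flag early boys by Lemma~\ref{lemma:flagging} with $\beta=\delta$, using fresh
random coins.
From now on, $s_g$ and $Q_g$ refer to the scan with active girls $A$ and sample
$S$.
Flag a late boy if he is claimed in this scan.
When a flagged boy arrives, he \emph{reserves} his favorite non-target girl who
is not yet reserved; if there is none, then his reservation is $\bot$.

The \emph{truncated market} consists of the targets and the late boys, with
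$(g,b)$ acceptable if and only if $b\succ_g s_g$.
Run the cutoff algorithm on this market during $(1/2,1]$ and carry out its
matches.
Any other boy gets his reservation if he is flagged and is left unmatched
otherwise.
This is an online algorithm by (S1).
Its output $M$ is a matching because the reserved girls are distinct
non-targets.

\smallskip\noindent\emph{The scale of the analysis.}
Let $L=\E\sum_{g\in G}|Q_g|$.
Since $Q_g$ is independent of whether $g\in A$, the expected number of claimed
late boys is $\delta^2L$.
By Observation~\ref{observation:inspection}, this is also the expected number
of claimed early boys.
Using (S3) and then \eqref{equation:thinning}, we get
\[
\delta^2L
\,\geq\,\tfrac12\,\E\,\nu(G[\delta^2],S)
\,\geq\,\tfrac{\delta}{2}\,\E\,\nu(G[\delta],S)
\,\geq\,\tfrac{\delta^2}{4}\,n.
\]
Hence
\begin{equation} \label{equation:scale}
\E\,\nu(G[\delta],S)\leq2\delta L
\qquad\text{and}\qquad
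L\geq n/4.
\end{equation}

\smallskip\noindent\emph{Few targets are spoiled.}
Call a target $g$ \emph{spoiled} if one of the following holds:
\begin{enumerate}
\item[(I)] some flagged boy prefers $g$ to his reservation;
\item[(II)] some unflagged early boy $b$ satisfies $b\succ_g s_g$;
\item[(III)] $Q_g\cap Q_{g'}\neq\emptyset$ for another target $g'$.
\end{enumerate}
The scan and the flags do not depend on $T$, and we use this in all three
bounds.

Consider type (I).
By Lemma~\ref{lemma:flagging}(a) and \eqref{equation:scale}, the expected
number of flagged boys is at most $8\delta L+\delta^2L\leq9\delta L$.
Fix the flagged boys and their order, and reveal $T$ as follows.
Each flagged boy goes down his list, skips the girls already inspected, and
inspects the others until he finds a non-target.
She is his reservation.
Every target of type (I) is inspected, and each flagged boy inspects at most
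one non-target.
By Observation~\ref{observation:inspection}, the expected number of targets of
type (I) is at most $\frac{\tau}{1-\tau}\cdot9\delta L\leq10\tau\delta L$.

For type (II), condition on $S$ and $A$, and apply
Lemma~\ref{lemma:flagging}(b) to $P_g=\{b\in S\mid b\succ_g s_g\}$.
By (S2), these prefixes consist of claimed early boys, so their union has
expected size at most $\delta^2L$.
Each girl is a target with probability $\tau$, so the expected number of
targets of type (II) is at most $5\tau\delta L$.

For type (III), fix $S$ and reveal $A$ turn by turn.
Suppose that $b\in Q_g$.
Each later girl $g'$ with $b\in Q_{g'}$ claims him with probability $\delta^2$,
and at most one does.
So there are at most $\delta^{-2}$ such girls in expectation.
The expected number of triples $(g,g',b)$ with $g$ before $g'$ and
$b\in Q_g\cap Q_{g'}$ is thus at most $L/\delta^2$.
Both girls of a triple are targets with probability $\tau^2$.
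Hence the expected number of targets of type (III) is at most
$2\tau^2L/\delta^2=2\tau\delta L$.

Altogether, at most $17\tau\delta L$ targets are spoiled in expectation.

\smallskip\noindent\emph{Many targets get their favorite applicant.}
Condition on $A$ and on the outcomes of the boys claimed before the turn of
$g$.
The other boys are independently early or late with probability $1/2$ each.
If the list of $g$ has no unclaimed boy, then $Q_g=\emptyset$.
Otherwise $Q_g$ is nonempty with probability $1/2$ and has expected size at
most $1$.
It follows that the expected number of targets with $Q_g\neq\emptyset$ is at
least $\tau L/2$.

The boys of $Q_g$ are acceptable to a target $g$ in the truncated market, and
the sets $Q_g$ are disjoint for the targets not of type (III).
So this market has a matching of expected size at least
$\tau L/2-2\tau\delta L$.
Its stable matchings are at least half as large, so their expected size is at
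least $\tau L/5$.
Given $S$, $A$, and $T$, the truncated market is fixed and its boys arrive at
independent uniform times in $(1/2,1]$.
By Theorem~\ref{theorem:cutoff}, at least $\tau L/12500$ targets get their
favorite applicant in expectation.

\smallskip\noindent\emph{These targets are satisfied unless spoiled.}
Let $g$ be an unspoiled target who gets her favorite applicant, and let
$b\succ_g M(g)$.
Then $b\succ_g s_g$ and $b\succ_g\mu(g)$, where $\mu$ is the sample matching in
the truncated market.
Also, $b$ did not apply to $g$.
We show that $(g,b)$ does not block $M$.

If the cutoff algorithm matched $b$, then he qualified for $g$ and chose a girl
he prefers.
If $b$ got his reservation, then he does not prefer $g$, as she is not of
type (I).
The remaining case is that $b$ is unflagged and unmatched, and we show that it
cannot occur.
Since $g$ is not of type (II), $b$ is late.
He is never claimed, so $b\in Q_{g'}$ for every girl $g'$ with
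$b\succ_{g'}s_{g'}$.
Since $g$ is not of type (III), she is the only girl acceptable to him in the
truncated market.
If $b$ is white in that market, then he applies to $g$.
If he is red, then $(g,b)$ blocks $\mu$.
Both are impossible.

By \eqref{equation:scale}, the expected number of satisfied girls is at least
\[
\left(\frac1{12500}-17\delta\right)\tau L\,\geq\,10^{-23}\,n. \qedhere
\]
\end{proof}

\section{The Many-to-One Case}
Now let each girl $g$ have $q_g\geq1$ identical \emph{seats}, with the quotas
$q_g$ known in advance.
A boy is satisfied if he is matched and no girl that he prefers to his own has
a vacant seat or a partner she likes less than him.
A seat of $g$ is satisfied if it holds a boy $b$ and no boy $b'\succ_g b$
prefers $g$ to $M(b')$.

As usual \cite[Chapter~5]{RS90}, we may treat each seat as a separate girl with
the list of $g$, letting the boys rank the seats of $g$ consecutively in a fixed
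order.
The stable matchings of this \emph{seat market} correspond to the stable
many-to-one matchings, and $n$ denotes their size.
An individual satisfied in the seat market is satisfied in the above sense, so
Theorems \ref{theorem:boys} and \ref{theorem:girls} hold for all quotas.
When $n$ is large compared with $|G|$, much more is true.

\begin{theorem} \label{theorem:quotas}
For every $0<\epsilon<1$, there is an algorithm that satisfies at least
$(1-\epsilon)n-\poly(1/\epsilon)\,|G|$ boys in expectation, under arbitrary
strict preferences, arbitrary quotas, and a uniformly random arrival order.
There is another algorithm with the same guarantee for seats.
\end{theorem}

Write $m=|G|$.
A \emph{prefix system} $P$ selects a prefix $P_g$, possibly empty, of the list
of each girl $g$.
Let $D_g(P)$ be the set of boys $b$ for whom $g$ is the favorite girl in
$\{g'\mid b\in P_{g'}\}$.
These sets partition $\bigcup_gP_g$.
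Lemma~\ref{lemma:counting} yields the following uniform bound, proved in
Appendix~\ref{appendix:missing-proofs}.

\begin{lemma} \label{lemma:uniform}
Let $(\xi_b)_{b\in B}$ be independent random variables in $[-1,1]$ with mean
zero, and let $0<\eta\leq1$.
Then
\[
\E\max_P\,\sum_{g\in G}
\Bigl(\,\Bigl|\sum_{b\in D_g(P)}\xi_b\Bigr|-\eta\,|D_g(P)|\Bigr)
\,\leq\,\frac m\eta\ln\frac{513}{\eta^4},
\]
where the maximum is over all prefix systems.
\end{lemma}

Fix $0<r\leq1/6$ and $1/2\leq w\leq1-r$, and put $\lambda=r/w\in[r,2r]$.
We write $O_r(m)$ for a quantity bounded by $\poly(1/r)\,m$; the constants in
$O(\cdot)$ are universal.
We extend the cutoff algorithm as follows, allowing zero quotas for later use.

The red boys $R$ arrive in $(0,r]$ and the white boys $W$ in $(r,r+w]$.
Let $\mu$ be the girl-optimal stable matching of the red boys under the quotas
$\lceil\lambda q_g\rceil$, and call $g$ \emph{tight} if $\mu$ fills this quota.
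If $g$ is tight, let $P_g$ be the prefix ending at her worst partner under
$\mu$ (empty if $q_g=0$).
Otherwise let $P_g$ be her whole list.
The white boys of $D_g(P)$ apply to $g$, and the first $q_g$ of them are
accepted.
Let $d_g$ be the number of applicants to $g$, and define the \emph{error}
\[
e=\sum_{g\text{ tight}}|d_g-q_g|+\sum_{g\text{ not tight}}\max\{d_g-q_g,0\}.
\]
At most $e$ applicants are turned down.

\begin{lemma} \label{lemma:calibration}
We have $\E|\mu|\leq3rn+m$ and $\E e\leq3r^2n+O_r(m)$.
The expected number of accepted applicants is at least $wn-2\,\E e$.
\end{lemma}
\begin{proof}
Fix a stable matching of the whole market.
Every acceptable pair contains one of its $n$ matched boys or one of its full
girls, and the quotas of the full girls sum to at most $n$.
Hence $\E|\mu|\leq rn+\lambda n+m\leq3rn+m$.

By the stability of $\mu$, the red boys of $D_g(P)$ are exactly the set
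$\mu(g)$ of partners of $g$.
Observation~\ref{observation:reach}, applied to seats, gives
$\E|\bigcup_gP_g|=\E|\mu|/r\leq3n+m/r$.
Apply Lemma~\ref{lemma:uniform} with $\eta=r^3$ and
$\xi_b=\mathbf 1[b\in R]-\lambda\,\mathbf 1[b\in W]$ to get
\[
\E\sum_g\bigl|\,|\mu(g)|-\lambda d_g\bigr|\,\leq\,3r^3n+O_r(m).
\]
For a tight girl, $|\mu(g)|$ is within $1$ of $\lambda q_g$.
For any other girl, $|\mu(g)|\leq\lambda q_g$.
So $\lambda e$ is at most $m$ plus the displayed sum, which gives the bound on
$\E e$.

Finally, change the quota of $g$ to $d_g$ if she is tight and to
$\max\{d_g,q_g\}$ otherwise.
Under these quotas, the applications form a stable matching of the white boys.
Indeed, if $b$ prefers $g$ to his assignment, then $b\notin P_g$, so $g$ is
tight and is full of better boys.
The change adds or deletes $e$ seats in total, so by
Fact~\ref{fact:classic}(c) there are at least $\nu(G,W)-e$ applicants, where
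$\nu$ refers to the original quotas.
At most $e$ are turned down, and $\E\,\nu(G,W)\geq wn$ by
\eqref{equation:thinning}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:quotas}]
\emph{Boys.}
Run the above algorithm with $w=1-3r$.
Call the boys of $J=(1-2r,1-r]$ \emph{blue} and leave them unmatched.
Let $U$ be the set of seats of tight girls that are still vacant, so that
$|U|\leq e$.
Apply Lemma~\ref{lemma:filling} to $U$, $J$, and $J'=(1-r,1]$, and carry out
its matching $M'$.

Let $X$ be the set of boys, of any color, that some seat $u\in U$ prefers to
$M'(u)$.
By Lemma~\ref{lemma:filling}, applied conditionally on the red and white boys,
$X$ contains at most $16\,\E e$ blue boys in expectation.
The set $X$ is the union of a prefix system.
So Lemma~\ref{lemma:uniform}, with $\eta=r^3$ and
$\xi_b=r-\mathbf 1[b\text{ is blue}]$, gives
\[
(r-r^3)\,\E|X|\,\leq\,16\,\E e+O_r(m).
\]
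By Lemma~\ref{lemma:calibration}, $\E|X|\leq O(r)n+O_r(m)$.

An accepted applicant $b\notin X$ is satisfied.
Indeed, if he prefers $g$ to his girl, then $b\notin P_g$.
So $g$ is tight and prefers all her applicants to $b$.
Her other seats lie in $U$, and since $b\notin X$, they hold boys that she
prefers to $b$.
The expected number of satisfied boys is therefore at least
$(1-O(r))n-O_r(m)$.

\smallskip\noindent\emph{Seats.}
Let $\kappa=r^{1/4}$ and set aside the last $\lceil\kappa q_g\rceil$ seats of
each girl.
If a stable matching gives $n_g$ boys to $g$, then they occupy her first $n_g$
seats, and at least $(1-\kappa)n_g-1$ of these are not set aside.
By Fact~\ref{fact:classic}(c), the stable matchings for the remaining quotas
have size between $(1-\kappa)n-m$ and $n$.
Run the above algorithm with the remaining quotas and $w=1-r$.
By Lemma~\ref{lemma:calibration}, it accepts at least
$(1-O(\kappa))n-O_r(m)$ applicants in expectation.

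Flag red boys by Lemma~\ref{lemma:flagging}, applied to the market of all seats
with $\beta=\sqrt r$.
Flag also every applicant who is turned down.
A flagged boy takes a set-aside seat at his favorite girl who still has one
free, if there is such a girl.
By Lemma~\ref{lemma:flagging}(a) and \eqref{equation:cover}, the expected
number of flagged boys is at most
$4(\beta+r)n+\E e\leq O(\sqrt r)n+O_r(m)$.

Call $g$ \emph{spoiled} if all her set-aside seats are taken, or if $P_g$
contains an unflagged red boy.
The total quota of the girls of the first kind is at most $1/\kappa$ times the
number of flagged boys.
For the second kind, condition on $R$ and apply Lemma~\ref{lemma:flagging}(b),
giving each seat of $g$ the prefix $P_g\cap R$.
The union of these prefixes consists of the $|\mu|$ boys matched by $\mu$, so
the expected total quota of these girls is at most $5\,\E|\mu|/\beta$.
Altogether, the spoiled girls have expected total quota at most
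$O(\kappa)n+O_r(m)$.

Let $b$ be an applicant accepted by an unspoiled girl $g$, and let
$b'\succ_g b$.
Then $b'\in P_g$, so $b'$ is either flagged or an accepted applicant.
In the first case, $g$ had a free set-aside seat when he arrived.
In the second case, he could have applied to $g$.
Either way $M(b')\succeq_{b'}g$, so the seat of $b$ is satisfied.
The expected number of satisfied seats is therefore at least
$(1-O(r^{1/4}))n-O_r(m)$.

Both claims follow by taking $r$ to be a small constant multiple of
$\epsilon^4$.
\end{proof}

\clearpage
\appendix

\section{Missing Proofs}
\label{appendix:missing-proofs}

\begin{proof}[Proof of Observation~\ref{observation:four}]
The case $i=0$ is trivial.
Otherwise, let $s$ be the number of perfect stable matchings.
Take $t$ disjoint copies of the market, and complete every list by appending
the missing partners at its end.
Choosing a perfect stable matching in each copy gives a stable matching of the
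completed market, since everybody prefers their partner to all appended ones.
By Theorem~\ref{theorem:PP}, $s^t\leq3.55^{it}+O(1)$.
Letting $t\to\infty$ gives $s\leq3.55^i\leq4^i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:uniform}]
Given $P$, let $H=\{g\mid D_g(P)\neq\emptyset\}$, and for $g\in H$, let
$\sigma(g)$ be the boy that $g$ likes least in $D_g(P)$.
Then $\sigma$ is a matching.
If $g,g'\in H$ and $\sigma(g')\succ_g\sigma(g)$, then $\sigma(g')\in P_g$, so
this boy prefers $g'$ to $g$.
Hence $\sigma\in\Sigma(H)$.

Shorten $P_g$ so that it ends at $\sigma(g)$ for $g\in H$ and is empty for
$g\notin H$.
Every boy keeps his favorite option, so the sets $D_g(P)$ do not change.
Thus $(H,\sigma)$ determines these sets, and their sizes sum to
$|N(H,\sigma)|$.

For a fixed set $D$ of boys, Hoeffding's lemma gives
\[
\E\exp\Bigl(\eta\,\Bigl|\sum_{b\in D}\xi_b\Bigr|-\eta^2|D|\Bigr)
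\,\leq\,2\exp(-\eta^2|D|/2),
\]
and the sums over disjoint sets are independent.
Let $Z$ be the maximum in the lemma, and let
$\theta=1-\exp(-\eta^2/4)\geq\eta^2/8$.
Bounding the maximum by a sum and using Lemma~\ref{lemma:counting}, we obtain
\[
\E\exp(\eta Z)
\,\leq\,\sum_{H\subseteq G}2^{|H|}\sum_{\sigma\in\Sigma(H)}
(1-\theta)^{2|N(H,\sigma)|}
\,\leq\,\Bigl(1+\frac8{\theta^2}\Bigr)^m
\,\leq\,\Bigl(\frac{513}{\eta^4}\Bigr)^m.
\]
The lemma follows by Jensen's inequality.
\end{proof}

\end{document}
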